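# Counting and Sampling Minimal Partial Answers to Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutz and Przybyłko showed that minimal partial answers can be enumerated with constant delay after linear preprocessing when the ontology consists of guarded TGDs and the query is acyclic and free-connex. We ask whether, for the same queries and in data complexity, these answers can also be counted and sampled. With a single wildcard, exact counting takes quadratic time, and under SETH no smaller exponent works for all queries. With multiple wildcards, it can be as hard as counting cliques of any fixed size. Both lower bounds hold for the description logic $\mathcal{ELI}$. Our main result is that approximation needs only linear time. On a database of size $n$, relative error $\varepsilon$ is achieved deterministically in time $O(n/\varepsilon)$ for a single wildcard, and by a randomized algorithm in time $O(n/\varepsilon+1/\varepsilon^2)$ for multiple wildcards. After linear preprocessing, we can also draw exactly uniform answers of either kind. The expected time per sample is constant for $\mathcal{ELI}$, and $O(n^{1-1/r})$ for guarded TGDs with at most $r$ frontier variables.

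## 1 Introduction

An ontology-mediated query (OMQ) pairs a conjunctive query (CQ) with an ontology, which may assert the existence of objects that the database does not name. To report such objects, Lutz and Przybyłko [14] introduced *minimal partial answers*. These tuples may contain wildcards, but only if no more informative tuple is an answer. One version has a single wildcard $*$. The other has wildcards $*_1,*_2,\dots$ and records equalities between them.

Both kinds can be enumerated with constant delay after linear preprocessing, provided that the ontology is a set of guarded tuple-generating dependencies (TGDs) and the CQ is acyclic and free-connex acyclic [14]; see [15] for functional roles. We call a CQ with both properties *free-connex*. Recognizing minimal partial answers is harder. With a single wildcard, constant-time tests after linear preprocessing would yield linear-time triangle detection [14, Theorem 5.1].

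The aim of this paper is to find out whether one can count and sample these answers without being able to recognize them. The output of the enumeration may be polynomially larger than the database, so its size and a random excerpt are natural things to ask for.

**Example 1.1.** Every shipment passes through a hub:
$$\mathsf{Shipped}(x,z)\to\exists y\ \mathsf{In}(x,y)\wedge\mathsf{Out}(y,z).$$
Let $q(x,y,z)=\mathsf{In}(x,y)\wedge\mathsf{Out}(y,z)$. The minimal partial answers are the known routes, together with $(a,*,b)$ for each shipment that has no known route. If all three relations hold the edges of a graph, the wildcard answers are the edges that lie in no triangle. An exact count therefore detects triangles.

An approximate count is easy. If a database of size $n$ has at most $n/\varepsilon$ routes, we can list them and settle every shipment. Otherwise the wildcard answers form less than an $\varepsilon$-fraction of the output. This argument breaks down once we add atoms $\mathsf{Staff}(x,x')$ and $\mathsf{Staff}(z,z')$ with new answer variables. There may then be too many routes to list, while a few shipments without a route account for most of the answers.

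Earlier work on counting and sampling concerns complete answers. Their counting problem under guarded TGDs is classified in terms of parameterized complexity in [10], and linear-time counting under TGD constraints is studied in [4]. Randomized approximation schemes for CQs appear in [1, 11]. Sampling and random-order enumeration are known for free-connex CQs [5, 19]. The extension to unions in [5] relies on fast membership tests, which are unavailable here. To our knowledge, neither counting nor sampling has been studied for minimal partial answers.

Our results are in data complexity and, until Section 7, concern free-connex OMQs with guarded TGDs. Section 3 describes the structure of their partial answers. Section 4 treats exact counting. With a single wildcard, time $O(n^2)$ suffices, and under the Strong Exponential Time Hypothesis (SETH) this exponent is optimal for the class. With multiple wildcards, counting $\ell$-cliques reduces to the problem for every $\ell$. The hard OMQs use only $\mathcal{ELI}$.

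Section 5 contains the main result. In deterministic time $O(n/\varepsilon)$, we represent all but an $\varepsilon$-fraction of the single-wildcard answers by constantly many acyclic joins of linear size. This gives a deterministic linear-time approximation scheme. The same method gives a randomized one for multiple wildcards. The idea is that a wildcard pattern shared by many partial answers can only be improved by a local match that is shared by equally many. Such matches are few, and we can list them without visiting the others.

Section 6 uses this idea for exactly uniform sampling. For $\mathcal{ELI}$, a sample takes constant expected time after linear preprocessing, and the answers can be enumerated in uniformly random order with constant expected delay. In contrast, under SETH there is for every $\delta>0$ such an OMQ for which single-wildcard answers cannot be tested in time $O(n^{1-\delta})$ after linear preprocessing. For guarded TGDs with at most $r$ frontier variables, a sample takes expected time $O(n^{1-1/r})$.

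Section 7 considers OMQs that are merely acyclic. Randomized approximation remains possible in near-linear time with a single wildcard, but becomes clique-hard with multiple wildcards. The appendix proves two auxiliary lemmas.

## 2 Preliminaries

**Ontologies and Queries.** An *instance* is a set of facts over constants and nulls. A *database* is a finite instance without nulls. A TGD is a constant-free rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, with *frontier* $\bar x$. It is *guarded* if its body is empty or has an atom containing all body variables. An *ontology* $\mathcal O$ is a finite set of TGDs. Its *frontier size* is the least $r\ge1$ such that each of its TGDs with an existential variable has at most $r$ frontier variables.

An $\mathcal{ELI}$ TGD is a guarded TGD over unary and binary relations with one frontier variable, no loops or multi-edges, and a tree-shaped head. Thus $\mathcal{ELI}$ ontologies have frontier size one. The chase $\mathsf{ch}_{\mathcal O}(I)$ is a model of $\mathcal O$ containing $I$, and every homomorphism from $I$ to a model of $\mathcal O$ extends to it.

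An OMQ $Q=(\mathcal O,\Sigma,q)$ consists of an ontology, a data schema and a CQ. We write $(\mathbb G,\mathbb{CQ})$ and $(\mathbb{ELI},\mathbb{CQ})$ for the OMQs with guarded and with $\mathcal{ELI}$ ontologies. A CQ is *acyclic* if it has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable are connected. It is *free-connex* if it is acyclic and remains so when an atom on all answer variables is added. We apply these terms to OMQs as well.

We view answers as maps on the set $X$ of answer variables, and assume $k=|X|\ge1$. We may assume that $q$ has no constants: replace each occurrence of a constant by a fresh quantified variable, restricted to that constant by a fresh unary relation.

**Partial Answers.** For an answer $a$ on an instance, $a^*$ results from replacing every null by $*$. The tuple $a^{\mathcal W}$ results from replacing distinct nulls by distinct wildcards. Multi-wildcard tuples are identified up to renaming wildcards, and for such a tuple $d$ we obtain $d^*$ by replacing all wildcards by $*$.

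For single-wildcard tuples, $c\preceq c'$ means that $c$ agrees with $c'$ wherever $c'$ has a constant. For multi-wildcard tuples, $d\preceq d'$ means that $d$ arises from $d'$ by consistently substituting constants or wildcards for wildcards. This implies $d^*\preceq d'^*$. For $\circ\in\{*,\mathcal W\}$, the set of *minimal partial answers* is
$$Q(D)^\circ=\min\nolimits_{\preceq}\{a^\circ : a\in q(\mathsf{ch}_{\mathcal O}(D))\}.$$
This agrees with the definition via models [14, Lemma 2.3].

**Machine Model.** The OMQ is fixed, $n=\|D\|$, and hidden constants depend only on the OMQ. We use a RAM with $O(\log n)$-bit words and unit-cost arithmetic. As in [14], it has constant-time lookup tables indexed by tuples of constant length. A randomized algorithm may draw a uniform integer from a range of polynomial size in one step. We take $\varepsilon\le1/2$ to be the reciprocal of a polynomially bounded integer.

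**Acyclic Joins.** An *acyclic join* is a fixed number of relations, each over a set of variables, arranged in a join tree. Its *solutions* are the assignments that satisfy all relations. If tuples carry weights, the weight of a solution is the product of the weights of its tuples. The next lemma collects standard techniques for counting, sampling [17, 19] and ranked enumeration [16]. It is proved in Appendix A.

**Lemma 2.1.** *Consider an acyclic join with $O(n)$ tuples and nonnegative integer weights bounded by $n^{O(1)}$. After deterministic preprocessing in time $O(n)$, the following are possible.*

1. *In constant time: test whether an assignment is a solution, draw a uniform solution, or count the solutions that extend a given assignment to some variables of one relation.*
2. *Given $\theta\ge1$, list the solutions of weight at least $\theta$ in time $O(1+s)$, where $s$ is their number. The value of one variable may also be prescribed.*

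## 3 The Structure of Partial Answers

We first replace the chase by an instance of linear size. This is a variant of the query-directed chase of [14] that keeps track of the frontier size. The proof is in Appendix B.

**Lemma 3.1.** *Let $Q=(\mathcal O,\Sigma,q)\in(\mathbb G,\mathbb{CQ})$ have frontier size $r$. In time $O(n)$ one can compute an instance $I$ with*
$$Q(D)^\circ=\min\nolimits_\preceq\{a^\circ:a\in q(I)\}\qquad\text{for }\circ\in\{*,\mathcal W\}.$$
*Its nulls come partitioned into blocks of size $O(1)$, each with at most $r$ constants called its anchors. A fact that contains a null of a block contains only nulls and anchors of that block.*

For the upper bounds in Sections 3 to 6, fix a free-connex $Q\in(\mathbb G,\mathbb{CQ})$. The usual preprocessing [2, 3] turns $q$ and $I$ in linear time into an acyclic CQ without quantified variables and a new instance, without changing the answers. Each new fact is a projection of an old one, so the property of blocks is preserved. We thus assume that the variables of $q$ are exactly $X$, and fix a join tree $T$.

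Call the elements of $P=\{a^*:a\in q(I)\}$ *candidates*, and let ${\downarrow}c=\{c'\in P:c'\preceq c\}$. We assume $P\neq\emptyset$, which can be checked in linear time.

**Lemma 3.2.** *We have*
$$\sum_{c\in P}|{\downarrow}c|\le2^k|P|\qquad\text{and}\qquad 2^{-k}|P|\le|Q(D)^*|\le|Q(D)^{\mathcal W}|\le k^k|P|.$$

*Proof.* At most $2^k$ single-wildcard tuples lie above any given one, and each candidate lies above a minimal candidate. This gives the first two inequalities.

For $c\in Q(D)^*$, choose $d$ minimal in $\{a^{\mathcal W}:a\in q(I),\ a^*=c\}$. If $b\in q(I)$ and $b^{\mathcal W}\preceq d$, then $b^*\preceq c$. Hence $b^*=c$ and $b^{\mathcal W}=d$. So $d\in Q(D)^{\mathcal W}$, and $c\mapsto d$ is injective. Finally, each $d\in Q(D)^{\mathcal W}$ is determined by $d^*\in P$ and a partition of at most $k$ variables. ∎

We next split candidates into their connected wildcard parts. These correspond to the excursions that progress trees describe in [14]. For $U\subseteq X$, let $q_U$ be the set of atoms that contain a variable from $U$, and let $\partial U=\mathsf{var}(q_U)\setminus U$. Connectedness refers to the graph in which two variables are adjacent if they share an atom. For nonempty connected $C\subseteq X$, define
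$$\begin{aligned}
L_C&=\{h^*: h \text{ is a homomorphism } q_C\to I\text{ that maps }\partial C\text{ to constants}\},\\
N_C&=\{h|_{\partial C}: h\in L_C\text{ and }h(x)=*\text{ for all }x\in C\}.
\end{aligned}$$
We call the elements of $L_C$ *local matches*. For a map $g$ defined at least on $\partial C$, let $L_C(g)$ be the set of local matches that agree with $g$ on $\partial C$.

The set $L_C$ may be of superlinear size, but $N_C$ is not. A homomorphism that maps the connected set $C$ to nulls maps it into one block, and maps $\partial C$ to anchors of that block. So $N_C$ can be computed in time $O(n)$ by brute force within each block, and each of its elements takes at most $r$ distinct values.

Let $Z\subseteq X$, and let $p\supseteq q_Z$ be a set of atoms that forms a subtree of $T$. The join $J(p,Z)$ has the following relations:

- $N_C$, for each connected component $C$ of $Z$;
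- the null-free matches of $\alpha$ in $I$, for each atom $\alpha\in p\setminus q_Z$.

**Lemma 3.3.** *$J(p,Z)$ is an acyclic join with $O(n)$ tuples. Its solutions, padded with $*$ on $Z$, are exactly the tuples $h^*$ where $h\colon p\to I$ is a homomorphism that maps precisely the variables of $Z$ to nulls.*

*Proof.* No atom meets two components of $Z$, and each $q_C$ is a subtree of $T$. Contracting these disjoint subtrees and deleting the variables of $Z$ gives a join tree. A homomorphism as described restricts to a solution. Conversely, a solution extends to such a homomorphism by choosing a witness for each $N_C$ independently. ∎

Thus the set $P_Z$ of candidates with wildcard set $Z$ is given by $J(q,Z)$. By Lemma 2.1, after linear preprocessing we know $|P|$ and can draw a uniform candidate in constant time. Likewise, $L_C$ is the disjoint union of the padded solution sets of $J(q_C,Z')$ for $Z'\subseteq C$.

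**Lemma 3.4.** *Let $c\in P_Z$. The elements of ${\downarrow}c$ are exactly the tuples obtained by overwriting $c$ with one element of $L_C(c)$ for each component $C$ of $Z$. In particular, $c\in Q(D)^*$ if and only if all these sets $L_C(c)$ are singletons.*

*Proof.* If $a\in q(I)$ and $a^*\preceq c$, then $a$ agrees with $c$ outside $Z$, so $a^*$ restricts to an element of each $L_C(c)$. Conversely, take $a\in q(I)$ with $a^*=c$, and replace it on each $C\cup\partial C$ by a witness for the chosen local match. The values outside $Z$ do not change and no atom meets two components, so the result is a homomorphism. ∎

The sets $L_C(c)$ also suffice for multiple wildcards. Put $M^\circ(c)=\{d\in Q(D)^\circ:d^*=c\}$. These sets are disjoint, cover $Q(D)^\circ$, and have at most $k^k$ elements each.

**Lemma 3.5.** *After linear preprocessing, $M^\circ(c)$ can be computed in time $O(|{\downarrow}c|)$ from $c\in P_Z$ and the lists $L_C(c)$ for the components $C$ of $Z$.*

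*Proof.* Lemma 3.4 lets us list ${\downarrow}c$, which settles the case $\circ=*$.

Call a multi-wildcard tuple $d$ *supported* if some $a\in q(I)$ has $a^*=d^*$ and $a^{\mathcal W}\preceq d$. Each $a^{\mathcal W}$ is supported, and each supported tuple lies above some $a^{\mathcal W}$. So $Q(D)^{\mathcal W}$ consists of the minimal supported tuples.

Support can be tested by table lookup, following [14, Appendix F]. Consider triples $(U,\sim,g)$ with $U\subseteq X$, an equivalence relation $\sim$ on $U$, and a map $g$ from $\partial U$ to constants. Mark such a triple if $g$ extends to a homomorphism $q_U\to I$ that maps $U$ into one block and gives equivalent variables the same value. Brute force within each block finds all marked triples in time $O(n)$.

Given $d$ with $d^*\in P$, take the finest partition of its wildcard variables that keeps two variables together whenever they share an atom or a wildcard. A witness for support maps each class into one block, and witnesses for different classes can be combined. So $d$ is supported if and only if, for each class $U$, the triple induced by $d$ is marked. This takes constant time to check.

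Finally, $d'\preceq d$ and $d^*=c$ imply $d'^*\in{\downarrow}c$. We can therefore compare each of the $O(1)$ supported tuples $d$ with $d^*=c$ against the $O(|{\downarrow}c|)$ supported tuples $d'$ with $d'^*\in{\downarrow}c$. ∎

## 4 Exact Counting

We begin with a single wildcard. SETH states that for every $\gamma>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $N$ variables cannot be decided in time $2^{(1-\gamma)N}N^{O(1)}$.

**Theorem 4.1.**

1. *For every free-connex $Q\in(\mathbb G,\mathbb{CQ})$, the number $|Q(D)^*|$ can be computed in time $O(n^2)$.*
2. *Assume SETH. For every $\delta>0$ there is a free-connex $Q\in(\mathbb{ELI},\mathbb{CQ})$ for which $|Q(D)^*|$ cannot be computed in time $O(n^{2-\delta})$. Nor can membership in $Q(D)^*$ be tested in time $O(n^{1-\delta})$ after preprocessing in time $O(n^{2-\delta})$.*

*Proof.* (1) For $g\in N_C$, the set $L_C(g)$ is a singleton if and only if no homomorphism $q_C\to I$ extending $g$ maps a variable of $C$ to a constant. This amounts to constantly many acyclic Boolean queries, so it takes time $O(n)$ [18]. Delete from each $N_C$ the elements that fail the test. By Lemma 3.4, the joins $J(q,Z)$ now describe $Q(D)^*$, and Lemma 2.1 counts their solutions.

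(2) The reduction groups variables in the manner of [13]. Assume $\delta\le1$, take $\kappa$ from SETH for $\gamma=\delta/4$, and let $\ell=\lceil4\kappa/\delta\rceil$. Let $s$ range over the $\kappa$-element subsets of $\{1,\dots,\ell\}$. The ontology consists of
$$A(x)\to\exists y\exists z\ R(x,y)\wedge R'(y,z)\wedge\bigwedge_s B_s(y),$$
and the query is
$$q=\bigwedge_s\big(R(x_s,y_s)\wedge B_s(y_s)\wedge R'(y_s,z)\big).$$
All variables are answer variables. As $q$ is a tree, it is free-connex.

Take a $\kappa$-CNF formula with $N$ variables, where we may assume that $2\ell$ divides $N$. Split the variables into halves $V$ and $V'$, and split $V$ into $\ell$ equal groups. Let $V_s$ be the union of the groups indexed by $s$. The database contains:

- $A(\alpha)$ and $R(\alpha,(s,\alpha|_{V_s}))$, for all assignments $\alpha$ to $V$ and all $s$;
- $B_s((s,\beta))$, for all $s$ and all assignments $\beta$ to $V_s$;
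- $R'((s,\beta),\alpha')$, whenever $\alpha'$ is an assignment to $V'$ and $\beta\cup\alpha'$ satisfies all clauses whose variables lie in $V_s\cup V'$.

Its size and construction time are at most $2^{(1+\delta/4)N/2}N^{O(1)}$.

A match of $q$ in the chase that maps $z$ to a constant lies entirely in $D$. A match that maps $z$ to a null maps all $x_s$ to the same $\alpha$ and all other variables to nulls. Let $c_\alpha$ be the resulting wildcard tuple. It fails to be minimal exactly if some match in $D$ maps all $x_s$ to $\alpha$. Such a match must map $y_s$ to $(s,\alpha|_{V_s})$. Since every clause lies within some $V_s\cup V'$, the match exists exactly if $\alpha$ extends to a satisfying assignment.

The formula is therefore unsatisfiable if and only if all $c_\alpha$ are minimal, that is, $|Q(D)^*|=|q(D)|+2^{N/2}$. We can compute $|q(D)|$ in linear time. Either of the excluded algorithms would now contradict the choice of $\kappa$, because $(1+\delta/4)(2-\delta)/2\le1-\delta/4$. ∎

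With multiple wildcards there is a second source of hardness. Two wildcards may be equal only because two distant variables take the same constant, and the number of answers reveals how often this happens.

**Theorem 4.2.** *For every $\ell\ge3$ there is a free-connex $Q_\ell\in(\mathbb{ELI},\mathbb{CQ})$ such that the $\ell$-cliques of a graph can be counted in linear time, given $|Q_\ell(D)^{\mathcal W}|$ for constantly many databases $D$ constructible in linear time.*

Under the Exponential Time Hypothesis, no single exponent bounds the time for $\ell$-clique for all $\ell$ [7]. The same then holds for counting with multiple wildcards.

*Proof.* The query has variables $u_{ij}$ for distinct $i,j\le\ell$, and atoms $E(u_{ij},u_{ji})$ for $i<j$. For each $i$, list the $\ell-1$ variables $u_{ij}$ in some order, and call consecutive pairs *links*. Let $\Lambda$ be the set of all links, so $|\Lambda|=\ell(\ell-2)$. For each link $e=(u,u')$, add the atoms
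$$R_e(u,y_e^1),\quad B_1(y_e^1),\quad R_e(u,y_e^2),\quad B_2(y_e^2),\quad R_e(u',y_e).$$
All variables are answer variables, and the query is a forest. For each link, the ontology contains
$$\begin{aligned}
A_e(x)&\to\exists y\exists y'\ R_e(x,y)\wedge B_1(y)\wedge R_e(x,y')\wedge B_2(y'),\\
A'_e(x)&\to\exists y\ R_e(x,y)\wedge B_1(y)\wedge B_2(y).
\end{aligned}$$

Given a graph $G$ and $\Gamma\subseteq\Lambda$, let $D_\Gamma$ store the edges of $G$ in $E$, in both directions. For every vertex $v$, it also contains $A_e(v)$ for $e\in\Gamma$ and $A'_e(v)$ for $e\notin\Gamma$.

Let $f$ range over the assignments to the $u_{ij}$ that satisfy the $E$-atoms. Write $\mathsf{eq}(f)$ for the set of links whose two variables have the same value. The $f$ with $\mathsf{eq}(f)=\Lambda$ correspond to the ordered $\ell$-cliques of $G$.

Consider the extensions of $f$ to a match in the chase. Different links use different nulls. For $e\notin\Gamma$, the three variables of $e$ have only one possible image. For $e\in\Gamma$, the variables $y_e^1$ and $y_e^2$ are forced onto distinct nulls, and $y_e$ has two choices.

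- If $e\notin\mathsf{eq}(f)$, both choices give $y_e$ a wildcard of its own.
- If $e\in\mathsf{eq}(f)$, they give the incomparable patterns $y_e=y_e^1$ and $y_e=y_e^2$.

Tuples for different $f$ are incomparable as well. Hence $|Q_\ell(D_\Gamma)^{\mathcal W}|=\sum_f2^{|\Gamma\cap\mathsf{eq}(f)|}$. As is common for linear combinations of homomorphism counts [8], we isolate one term:
$$\sum_{\Gamma\subseteq\Lambda}(-1)^{|\Lambda\setminus\Gamma|}\,|Q_\ell(D_\Gamma)^{\mathcal W}|=\sum_f\prod_{e\in\Lambda}\big(2^{[e\in\mathsf{eq}(f)]}-1\big)=|\{f:\mathsf{eq}(f)=\Lambda\}|.$$
Dividing by $\ell!$ gives the number of cliques. ∎

## 5 Approximate Counting

We now prove the main result.

**Theorem 5.1.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be free-connex and $\circ\in\{*,\mathcal W\}$. In deterministic time $O(n/\varepsilon)$ one can build a data structure for a set*
$$S\subseteq Q(D)^\circ\qquad\text{with}\qquad|S|\ge(1-\varepsilon)\,|Q(D)^\circ|$$
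*that returns independent uniform samples from $S$ in constant expected time. For $\circ=*$, the set $S$ is given as a disjoint union of at most $2^k$ acyclic joins with $O(n)$ tuples, padded with wildcards.*

**Corollary 5.2.** *For free-connex $Q\in(\mathbb G,\mathbb{CQ})$, relative error $\varepsilon$ can be achieved*

1. *for $|Q(D)^*|$, deterministically in time $O(n/\varepsilon)$;*
2. *for $|Q(D)^{\mathcal W}|$, with probability at least $2/3$ in time $O(n/\varepsilon+1/\varepsilon^2)$.*

**Weights.** Fix $Z\subseteq X$ and a component $C$ of $Z$. For any map $g$ from $\partial C$ to constants, let $w_{Z,C}(g)$ be the number of assignments to $X\setminus Z$ that extend $g$ and satisfy all relations of $J(q,Z)$ other than $N_C$. We write $w$ when $Z$ and $C$ are clear. For $g\in N_C$, exactly $w(g)$ candidates in $P_Z$ extend $g$.

The weight of a local match $h\in L_C$ is $w(h)=w(h|_{\partial C})$. It is defined even if $h|_{\partial C}\notin N_C$. This matters: restricting local matches to those with boundary values in $N_C$ would in general create a cyclic join, as in Example 1.1. Restricting them by weight does not.

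**Lemma 5.3.**

1. $\sum_{h\in L_C}w(h)\le|P|$.
2. *After linear preprocessing, $w$ can be evaluated in constant time. Given $\theta\ge1$, the $h\in L_C$ with $w(h)\ge\theta$ can be listed in time $O(1+s)$, where $s$ is their number. The value of one variable of $\partial C$ may also be prescribed.*

*Proof.* (1) The sum counts the pairs $(h,f)$ where $h\in L_C$ and $f$ is one of the assignments counted by $w(h)$. Combine $f$ with a witness for $h$ and with witnesses for $N_{C'}$ for the other components $C'$ of $Z$. This gives a homomorphism $q\to I$. Its candidate restricts to $h$ on $C\cup\partial C$ and to $f$ on $X\setminus Z$, so different pairs give different candidates.

(2) Delete the node $N_C$ from the join tree of $J(q,Z)$ constructed in Lemma 3.3, leaving subtrees $T_1,\dots,T_m$. Each $T_j$ was attached by an edge of $T$ between some $\alpha_j\in q_C$ and some $\beta_j\notin q_C$. Let $Y_j$ be the set of variables shared by these two atoms. Then $Y_j\subseteq\partial C$, and every variable that occurs on both sides of the edge lies in $Y_j$. So the subtrees are independent once $g$ is fixed, and
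$$w(g)=\prod_{j=1}^m w_j(g|_{Y_j}),$$
where $w_j$ counts the solutions of the join $T_j$ with the given values on $Y_j$. The set $Y_j$ lies within the relation that arises from $\beta_j$, so Lemma 2.1(1) provides $w_j$.

Now let $Z'\subseteq C$. In $J(q_C,Z')$, the set $Y_j$ lies within one relation: that of $\alpha_j$ if this atom avoids $Z'$, and otherwise $N_{C'}$ for the component $C'$ of $Z'$ that it meets. Starting from unit weights, multiply the weight of each tuple of that relation by its $w_j$-value. The weight of a solution $h$ is then $w(h)$. Apply Lemma 2.1(2) for each $Z'$. ∎

**Sampling rounds.** Both our samplers use rejection from a superset, in the spirit of [12]. They repeat the following *round* until it returns an answer.

1. Draw $c\in P$ uniformly, and let $Z$ be its wildcard set.
2. Obtain $L_C(c)$ for each component $C$ of $Z$.
3. Compute $M^\circ(c)$ and draw $i\in\{1,\dots,k^k\}$ uniformly. Return the $i$-th element of $M^\circ(c)$ if there is one, and reject otherwise.

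A round returns each minimal partial answer with probability exactly $1/(k^k|P|)$. By Lemma 3.2, it succeeds with probability at least $(2k)^{-k}$. Step 1 takes constant time. Step 3 takes constant expected time by Lemma 3.5, since the average of $|{\downarrow}c|$ is at most $2^k$. The rounds are independent and identically distributed, so the expected time for a sample is the expected time for a round divided by the success probability. It remains to implement Step 2.

*Proof of Theorem 5.1.* Let $b=1+\sum_{Z,C}|N_C|$, where $C$ ranges over the components of $Z$. Then $b=O(n)$. Put
$$\theta=\frac{\varepsilon\,|P|}{(2k)^k\,b}.$$
Call $c\in P_Z$ *good* if $w_{Z,C}(c|_{\partial C})\ge\theta$ for every component $C$ of $Z$. Let $S$ be the union of the sets $M^\circ(c)$ over all good $c$.

Each triple $(Z,C,g)$ with $g\in N_C$ and $w_{Z,C}(g)<\theta$ makes fewer than $\theta$ candidates bad. So at most $b\theta$ candidates are bad, and Lemma 3.2 gives
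$$|Q(D)^\circ\setminus S|\le k^kb\theta=\varepsilon\,2^{-k}|P|\le\varepsilon\,|Q(D)^\circ|.$$

For each pair $(Z,C)$, list the local matches of weight at least $\theta$ and group them by their restriction to $\partial C$. By Lemma 5.3, there are at most $|P|/\theta=O(n/\varepsilon)$ of them, and listing them takes time $O(n/\varepsilon)$. All elements of $L_C(g)$ have weight $w(g)$. We have therefore stored the entire list $L_C(g)$ for every $g\in N_C$ with $w(g)\ge\theta$.

To sample, reject bad candidates in Step 2 and look up the stored lists for good ones. A round now takes constant expected time and returns each element of $S$ with probability $1/(k^k|P|)$. It succeeds with probability at least $(1-\varepsilon)(2k)^{-k}$.

For $\circ=*$, replace each relation $N_C$ of $J(q,Z)$ by
$$\{g\in N_C: w_{Z,C}(g)\ge\theta\text{ and }|L_C(g)|=1\}.$$
By Lemma 3.4, the resulting join describes $S\cap P_Z$. ∎

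*Proof of Corollary 5.2.* For (1), compute $|S|$ by Lemma 2.1.

For (2), build $S$ with parameter $\varepsilon/2$. A round succeeds with probability $|S|/(k^k|P|)=\Omega(1)$, and $|P|$ is known. By Chebyshev's inequality, $O(1/\varepsilon^2)$ rounds determine this probability up to relative error $\varepsilon/2$, except with probability $1/6$. Abort if the rounds exceed six times the bound on their expected time. By Markov's inequality, this adds at most $1/6$ to the failure probability. ∎

## 6 Exact Sampling

The sampler of Theorem 5.1 never returns an answer outside $S$. We can avoid this loss by choosing the threshold after the candidate has been drawn.

**Theorem 6.1.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be free-connex with frontier size $r$, and let $\circ\in\{*,\mathcal W\}$. After deterministic preprocessing in time $O(n)$, independent and exactly uniform samples from $Q(D)^\circ$ can be drawn in expected time $O(n^{1-1/r})$ each. For $\mathcal{ELI}$ ontologies, the expected time is constant.*

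*Proof.* Fix $Z$ and a component $C$, and first assume $\partial C\ne\emptyset$. The *frequency* of a constant is the number of maps in $N_C$ that take it as a value. During preprocessing, choose for each $g\in N_C$ a variable $x_g\in\partial C$ whose value has least frequency. Call $(x_g,g(x_g))$ the *pivot* of $g$.

We claim that at most $\Delta=O(n^{1-1/r})$ maps share any pivot $(x,v)$. Let $m=|N_C|$, and call a constant *frequent* if its frequency exceeds $m^{1-1/r}$. The claim is clear if $v$ is not frequent. Otherwise, every map with pivot $(x,v)$ takes only frequent values, and at most $r-1$ of them differ from $v$. There are at most $rm^{1/r}$ frequent constants, so there are $O(m^{(r-1)/r})$ such maps.

In Step 2 of a round, let $g=c|_{\partial C}$, and note that $w(g)\ge1$. Use Lemma 5.3(2) to list
$$H_g=\{h\in L_C: h(x_g)=g(x_g)\text{ and }w(h)\ge w(g)\}.$$
This set contains $L_C(g)$, which we extract in time $O(1+|H_g|)$.

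A round draws a candidate in $P_Z$ that extends $g$ with probability $w(g)/|P|$. Each $h\in L_C$ belongs to at most $k\Delta$ sets $H_g$. By Lemma 5.3(1), the expected number of local matches listed for the pair $(Z,C)$ is therefore
$$\sum_{g\in N_C}\frac{w(g)}{|P|}\,|H_g|\ \le\ \frac1{|P|}\sum_{g\in N_C}\sum_{h\in H_g}w(h)\ \le\ \frac{k\Delta}{|P|}\sum_{h\in L_C}w(h)\ \le\ k\Delta .$$

If $\partial C=\emptyset$, there is at most one $g$ and we list all of $L_C$. The expected number listed is at most $w(g)|L_C|/|P|\le1$. Summing over the constantly many pairs $(Z,C)$ proves the theorem. ∎

Some form of averaging appears to be necessary. Suppose that the OMQ from Theorem 4.1(2) had an exact sampler with linear preprocessing and worst-case time $O(n^{1-\delta})$. Guessing random choices that make it output every $c_\alpha$ would certify unsatisfiability in time $2^{(1-\delta/4)N}N^{O(1)}$. If one $\delta>0$ worked for all $\kappa$, this would refute the nondeterministic version of SETH [6].

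**Corollary 6.2.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be free-connex with frontier size one, and let $\circ\in\{*,\mathcal W\}$.*

1. *$|Q(D)^\circ|$ can be estimated up to relative error $\varepsilon$, with probability at least $2/3$, in time $O(n+1/\varepsilon^2)$.*
2. *After linear preprocessing, $Q(D)^\circ$ can be enumerated without repetition, in uniformly random order, with constant expected delay.*

*Proof.* For (1), estimate the success probability of a round as in Corollary 5.2.

For (2), first note that after linear preprocessing we can write all of $Q(D)^\circ$ into an array in time $O(|P|)$. To do so, list the local matches of weight at least one for all pairs $(Z,C)$. Then go through $P$ and apply Lemma 3.5 to each candidate. Lemmas 5.3 and 3.2 bound the time.

Let $t=\lfloor|P|/2^{k+1}\rfloor$, so that $t\le|Q(D)^\circ|/2$. If $t=0$, there are only constantly many answers. Otherwise, produce the first $t$ outputs by Theorem 6.1, discarding repetitions. Each needs at most two samples in expectation. Since $|P|=O(t)$, a constant amount of extra work per output completes the array during this phase.

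Then shuffle the array lazily by the Fisher–Yates method, skipping the $t$ answers already output. The remaining answers appear in uniform order. The expected number of entries skipped before each is $t/(|Q(D)^\circ|-t+1)\le1$. ∎

## 7 Beyond Free-Connex Queries

Any approximate count decides whether an answer exists, so linear time cannot be expected for cyclic queries such as the triangle. For queries that are acyclic but not free-connex, the two kinds of wildcards behave differently.

**Theorem 7.1.**

1. *For every acyclic $Q\in(\mathbb G,\mathbb{CQ})$, the number $|Q(D)^*|$ can be estimated up to relative error $\varepsilon$, with probability at least $2/3$, in time $\varepsilon^{-2}\,n\log^{O(1)}n$.*
2. *For every $\rho\ge1$ and all sufficiently large $\ell$, there is an acyclic $Q\in(\mathbb{ELI},\mathbb{CQ})$ such that detecting an $\ell$-clique reduces in linear time to approximating $|Q(D)^{\mathcal W}|$ within a factor $\rho$.*

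For (1) we use a theorem of Dell, Lapinskas and Meeks [9, Theorem 1.1], which was applied to CQs in [11]. Fix $j\ge2$ and a positive failure probability. Suppose that a $j$-uniform hypergraph on $m$ vertices is accessed through an oracle that decides, for disjoint vertex sets $V_1,\dots,V_j$, whether some edge has a vertex in each of them. Then the number of edges can be estimated up to relative error $\varepsilon$ with $\varepsilon^{-2}\log^{O(1)}m$ oracle calls and $\varepsilon^{-2}m\log^{O(1)}m$ further time.

*Proof.* (1) Take $I$ from Lemma 3.1, and keep the quantified variables of $q$. For $Z\subseteq X$, let $F_Z$ be the set of maps from $X\setminus Z$ to constants that extend to a homomorphism $q\to I$. Let $F'_Z\subseteq F_Z$ consist of those with an extension that maps some variable of $Z$ to a constant. The minimal partial answers with wildcard set $Z$ correspond to $F_Z\setminus F'_Z$, so
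$$|Q(D)^*|=\sum_{Z\subseteq X}\big(|F_Z|-|F'_Z|\big).$$
Each element of $F_Z$ is the restriction of a minimal partial answer, so $|F'_Z|\le|F_Z|\le|Q(D)^*|$. It therefore suffices to estimate each of these $2^{k+1}$ cardinalities with relative error $\varepsilon/2^{k+1}$ and failure probability $2^{-k-3}$.

Let $j=|X\setminus Z|$. For $j\le1$, both sets can be computed in linear time [18]. For $j\ge2$, view them as $j$-uniform hypergraphs whose vertices are pairs of a variable and a constant. To answer an oracle call, try all bijections between $X\setminus Z$ and the sets $V_i$, and restrict the variables accordingly by unary atoms. For $F'_Z$, also try each variable of $Z$ and restrict it to constants. This gives constantly many acyclic Boolean queries, each evaluated in time $O(n)$.

(2) Obtain $Q$ from the OMQ $Q_\ell$ of Theorem 4.2 by quantifying all $u_{ij}$, and use the database $D_\Lambda$. A match now yields a tuple of wildcards only. This tuple is determined by $\mathsf{eq}(f)$ and by a choice between $y_e=y_e^1$ and $y_e=y_e^2$ for each $e\in\mathsf{eq}(f)$. All such choices occur. Hence $|Q(D_\Lambda)^{\mathcal W}|=\sum_\Gamma2^{|\Gamma|}$, where $\Gamma$ ranges over the inclusion-maximal sets of the form $\mathsf{eq}(f)$.

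For each link $e$, form a graph $G_e$ from the edges $\{u_{ij},u_{ji}\}$ by identifying the two variables of every link other than $e$. This is an $\ell$-clique with one vertex split in two. Both parts have degree less than $\ell-1$, so $G_e$ has no $\ell$-clique. Add disjoint copies of all $G_e$ to the input graph. Every set $\Lambda\setminus\{e\}$ is then of the form $\mathsf{eq}(f)$.

The count is thus $2^{|\Lambda|}$ if the input graph has an $\ell$-clique, and $|\Lambda|\,2^{|\Lambda|-1}$ otherwise. A factor-$\rho$ approximation separates these cases once $|\Lambda|>2\rho^2$. ∎

**Remark 7.2.** In the last construction, the tuple with $y_e=y_e^1$ for all $e$ is a minimal partial answer if and only if the graph has an $\ell$-clique. With $\ell=3$, this shows that the linear-time test stated for all acyclic $\mathcal{ELI}$ OMQs in [14, Theorem 3.1(3)] needs a further restriction, unless triangles can be detected in linear time. Identifying two answer variables can close a cycle through quantified variables. We have not used that statement.

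## 8 Conclusions

For free-connex OMQs with guarded TGDs, exact counting of minimal partial answers can be expensive, but approximate counting takes linear time. For $\mathcal{ELI}$, exactly uniform sampling takes constant expected time after linear preprocessing.

Three questions remain open. We have no lower bound on the expected time for exact sampling, so the exponent $1-1/r$ may be improvable for $r\ge2$. We do not know whether the scheme for multiple wildcards can be made deterministic in near-linear time. Finally, our lower bounds concern particular OMQs, and it would be interesting to determine the cost of exact counting for each individual OMQ.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Membership takes one lookup per relation. For the other tasks, carry out the following for every choice of a root of the join tree. Group the tuples of each non-root relation by their values on the variables shared with the parent. A bottom-up pass computes, for each tuple, the number of its extensions to the subtree below it and the maximum weight of such an extension. Delete the tuples that have no extension.

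Summing the counts at a suitable root gives the numbers required in (1). To sample, proceed top-down and choose a tuple from the relevant group with probability proportional to its count. Alias tables [17] are built in linear time and make each choice in constant time. They are exact in integer arithmetic after the counts are multiplied by the size of the group.

For (2), the root relation forms a single group. If the value of a variable $x$ is to be prescribed, use a root that contains $x$ and group its tuples by $x$. Sort all groups by decreasing maximum weight, using one radix sort per relation. Then backtrack through the relations in preorder.

At any point, the greatest weight of a solution that extends the current choices can be computed in constant time. It is the product of the weights of the chosen tuples and the maxima of the pending groups, namely the matching groups of the unvisited relations whose parent has been visited. This value does not increase along the group being scanned, so we end the scan when it falls below $\theta$. Every accepted choice leads to an output, and every scan rejects at most one choice. The depth is constant, so the total time is $O(1+s)$. ∎

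## B Proofs for Section 3

*Proof of Lemma 3.1.* Let $D^+$ be the set of null-free facts of $\mathsf{ch}_{\mathcal O}(D)$. By guardedness, the constants of any fact of the chase occur together in a fact of $D$, so $|D^+|=O(n)$. Complete answers to free-connex guarded OMQs can be enumerated with constant delay after linear preprocessing [14, Theorem 4.1]. Applying this to atomic queries computes $D^+$ in time $O(n)$.

Let $\mu$ range over the matches in $D^+$ of the bodies of those TGDs $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ that have an existential variable. A match is determined by the image of its guard, so there are $O(n)$ of them and they can be found in linear time. For each, let $\bar c=\mu(\bar x)$ and put
$$I_\mu=\mathsf{ch}_{\mathcal O}\big(D^+|_{\bar c}\cup\psi(\bar c,\bar\nu)\big).$$
Here $D^+|_{\bar c}$ consists of the facts of $D^+$ that use only constants from $\bar c$, and $\bar\nu$ is a tuple of fresh nulls. Different $I_\mu$ use disjoint sets of nulls. Let $I_\infty=D^+\cup\bigcup_\mu I_\mu$.

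Each $I_\mu$ maps to $\mathsf{ch}_{\mathcal O}(D)$ by a homomorphism that fixes the constants. Hence so does $I_\infty$, and all null-free facts of $I_\infty$ lie in $D^+$.

Moreover, $I_\infty$ is a model of $\mathcal O$. Consider a match of a body in $I_\infty$.

- If it uses no null, it lies in $D^+$. The head is then satisfied in $D^+$ or in the corresponding $I_\mu$.
- Otherwise, the image of the guard contains a null of some $I_\mu$, so the match uses only elements of $I_\mu$. Each matched fact contains a null of $I_\mu$ or belongs to $D^+|_{\bar c}$. The match therefore lies in $I_\mu$, which satisfies the head.

So $\mathsf{ch}_{\mathcal O}(D)$ also maps to $I_\infty$ by a homomorphism that fixes the constants. Any homomorphism $h$ that fixes the constants satisfies $h(a)^\circ\preceq a^\circ$. The two instances thus have the same minimal partial answers.

It remains to make the pieces finite. The *pattern* of a homomorphism from a subset of $q$ to $I_\mu$ records that subset, the variables mapped to each constant, and the equalities among the remaining variables. There are $O(1)$ patterns. Choose one homomorphism for each pattern that occurs, and let $I'_\mu$ be the union of their images.

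Up to renaming, $I_\mu$ is determined by its TGD, the equalities in $\bar c$, and $D^+|_{\bar c}$. There are only $O(1)$ possibilities, so $I'_\mu$ can be read from a fixed table. Hence $I=D^+\cup\bigcup_\mu I'_\mu$ is computable in time $O(n)$. The nulls of $I'_\mu$ form a block, with the constants of $\bar c$ as its anchors.

Finally, take a homomorphism $q\to I_\infty$. For each $\mu$, consider the atoms that it maps to facts containing a null of $I_\mu$. On these atoms, replace it by the chosen homomorphism with the same pattern. Variables mapped to constants keep their values, and a variable mapped to a null of $I_\mu$ occurs in no other atom. The result is a homomorphism $q\to I$ with the same multi-wildcard tuple. Since $I\subseteq I_\infty$, both instances yield the same tuples $a^\circ$. ∎
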